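# The Logarithm Law of Nonlinear Least Squares: Offline Learning and Online Adaptation without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear least squares predicts with cumulative error $O(\log T)$ for arbitrary bounded regressors. For nonlinear least squares (NLS), this logarithm law is known under persistent excitation, while the general bounds without excitation are powers of $T$. We prove the law for every real-analytic model with a compact parameter set, including neural networks of any depth with tanh, logistic, softplus or GELU activations. No excitation, identifiability, mixing or convexity is assumed. When online estimation starts from an offline loss, distribution shift enters only through the logarithm of an empirical ratio. With $S$ suitably spread offline samples, initial parameter mismatch $b$ and parameter drift $\delta$, the excess average prediction error is $O(T^{-1}\log(2+T/S+Tb^2)+\delta^{2/3})$. The logarithm law also holds for the NLS self-tuning regulator under bounded noise, and it fails for $C^\infty$ models. The main tool is a nonlinear counterpart of the determinant of the information matrix, built by Weierstrass preparation.

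## 1. Introduction

### 1.1. Background

A model of a dynamical system is often trained on stored data and then adjusted during operation. The data in the two phases are dependent and differently distributed, and the system itself may change. Li and Guo [10] gave an end-to-end prediction bound for such a scheme. They estimate a nonlinear parameter offline by NLS, freeze it, and adapt a linear parameter online. Their bound requires weak dependence of the regressors. It also contains a mismatch term, involving a Kullback–Leibler (KL) divergence, that need not vanish. They ask for weaker dependence assumptions and for a passage to adaptive control.

The natural remedy for mismatch is to keep fitting the whole model online. This leads to a basic question of adaptive systems theory: *how well does NLS predict when nothing is assumed about the regressors?*

For linear models the answer is classical. The determinant argument of Lai and Wei [7] gives cumulative prediction error $O(\log T)$ for bounded adapted regressors, and Guo [6] proved logarithm laws for self-tuning regulators. For nonlinear models, Lai and Zhu [8] obtained the logarithm law under identifiability and a positive definite limiting information matrix. Excitation can be avoided under convexity-type conditions on the loss (e.g., [11]), which general multilayer networks do not satisfy.

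Recently, Li [9] treated NLS for all models that are Lipschitz in an $n$-dimensional parameter. With enough noise moments, the cumulative error is $O(T^{n/(n+2)}(\log T)^{2/(n+2)})$, and this is sharp over that class. For a network with many weights, this bound is close to linear in $T$.

Two other routes should be mentioned. For bounded outputs, exponentially weighted mixtures attain $O(\log T)$ on Lipschitz classes [4]. They average over the parameter set, so they say nothing about the fitted model that least squares and certainty equivalence use. The eluder dimension of Russo and Van Roy [16] does apply to NLS, and polynomial approximation then yields polylogarithmic bounds for analytic models under light-tailed noise. That method multiplies a dimension by a confidence radius, and so gives $\log^2T$ even for linear models.

### 1.2. Contributions

**(i) Offline-learning phase.** For analytic models, we bound the generalization error of NLS by $O(1/S)$ in squared supremum norm. The source regressors need only be spread out. The bound holds under every target distribution on the regressor domain, with no KL term and no mixing or identifiability condition (compare [10, 17, 20]).

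**(ii) Online-adaptation phase.** We prove the logarithm law for NLS with arbitrary bounded adapted regressors, under noise moments of the same order as in the linear theory. It follows from a more general inequality, which allows any offline loss, forgetting, drift and model error. That inequality gives the two-stage rate stated in the abstract.

**(iii) Adaptive control.** Under bounded noise, the logarithm law holds in closed loop without assuming that the signals are bounded. For analytic models and bounded noise, this replaces the polynomial rate of [9] by $O(\log T)$ for the same regulator.

The proofs have two main ingredients. The first is a polynomial in the design that acts as an information determinant for any analytic model. The second is a Lyapunov function for the entire loss surface, which avoids confidence sets and their extra logarithm.

Section 2 formulates the problem, and Section 3 states the results. Section 4 proves the main theorems, and Section 5 concludes. The appendices prove the two key lemmas and the counterexample.

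## 2. Problem Formulation

### 2.1. Notation

The Euclidean norm is $\|\cdot\|$, and $\delta_z$ is the unit mass at $z$. A *kernel* is a bounded function $F:\Theta\times\mathcal Z\to\mathbb R$. A *design* is a finitely supported nonnegative measure $\mu$ on $\mathcal Z$, with total mass $|\mu|$. Put
$$U_\mu(\theta)=1+\int F(\theta,z)^2\,d\mu(z),\qquad h_\mu(z)=\sup_{\theta\in\Theta}\frac{F(\theta,z)^2}{U_\mu(\theta)}.$$

For a finite matrix $E$, let $\gamma_2(E)$ be the minimum of $\max_i\|\alpha_i\|\max_j\|\beta_j\|$ over Euclidean factorizations $E_{ij}=\langle\alpha_i,\beta_j\rangle$. This standard norm is submultiplicative under entrywise products. It is at most the sum of its values on the blocks of any partition into submatrices.

**Definition 2.1.** A kernel $F$ is *tame* if the following two properties hold.

**(T1)** There are $d\ge1$ and bounded functions $k_r\ge0$ on $\mathcal Z^r$ such that
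$$\Delta(\mu)=1+\sum_{r=1}^d\int k_r\,d\mu^{\otimes r}$$
satisfies
$$\frac{U_{\mu'}(\theta)}{U_\mu(\theta)}\le\frac{\Delta(\mu')}{\Delta(\mu)}\qquad\text{for all }\theta\text{ and all designs }\mu\le\mu'.$$

**(T2)** There is $\Gamma<\infty$ such that every finite matrix $E_{ij}=a_iF(\theta_i,z_j)b_j$, with arbitrary real $a_i,b_j$, satisfies $\gamma_2(E)\le\Gamma\max_{i,j}|E_{ij}|$.

For the linear kernel $\langle\theta,z\rangle$ on unit balls, one can take $\Delta(\mu)=\det(I+\int zz^\top d\mu)$.

**Assumption 2.1.** The sets $\Theta\subset\mathbb R^n$ and $X\subset\mathbb R^p$ are compact. The known scalar model $f$ is real analytic on $\mathcal O\times\mathcal V$, where $\mathcal O\supset\Theta$ and $\mathcal V\supset X$ are open.

We keep only the finitely many connected components $\mathcal V_1,\dots,\mathcal V_J$ of $\mathcal V$ that meet $X$. Known bounded time-varying signals can be included in the regressor.

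The letters $c,C$ denote positive constants. Unless stated otherwise, they depend only on the model, the constants in Assumptions 2.2–2.3, and the tolerance $\eta$ below.

### 2.2. Offline-learning phase

The source data are
$$y^\circ_{s+1}=f(\theta^\circ,x^\circ_s)+v_{s+1},\qquad s=0,\dots,S-1,$$
with $\theta^\circ\in\Theta$ unknown. Several trajectories are listed one after another, and they need not be independent. Write
$$L^\circ(\theta)=\sum_{s<S}\big(y^\circ_{s+1}-f(\theta,x_s^\circ)\big)^2,\qquad D(\theta)=\max_{x\in X}|f(\theta,x)-f(\theta^\circ,x)|^2 .$$

**Assumption 2.2.** The regressors $x_s^\circ\in X$ and the noise $v_s$ are adapted to a filtration $(\mathcal G_s)$, with $\mathbb E[v_{s+1}|\mathcal G_s]=0$ and $\mathbb E[v_{s+1}^2|\mathcal G_s]\le\sigma^2$. There are an integer $\ell\ge1$ and $\kappa>0$ such that, for every $j$ and every Borel set $A$ of Lebesgue measure at most $\kappa$,
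$$\sum_{s=\ell}^{S-1}P(x_s^\circ\in\mathcal V_j\setminus A\mid\mathcal G_{s-\ell})\ge\kappa S\quad\text{a.s.}\tag{2.1}$$

**Remark.** If $J=1$ and $S\ge2\ell$, then (2.1) holds whenever $x_s^\circ$ has a uniformly bounded conditional density given $\mathcal G_{s-\ell}$. The process need not mix. It may choose a small ball at time zero and never leave it. Assumption 2.2 is used only in Lemma 3.2 and Theorem 3.5.

### 2.3. Online-adaptation phase

The target system is
$$y_{t+1}=m_t+w_{t+1},\qquad t\ge0 .$$
The regressor $x_t$ is observed before $y_{t+1}$, while the conditional mean $m_t$ is unknown. The main case is $m_t=f(\theta_t^*,x_t)$, but $m_t$ may also contain unmodeled dynamics.

**Assumption 2.3.** The sequences $x_t\in X$, $m_t\in[-M,M]$ and $w_t$ are adapted to a filtration $(\mathcal F_t)$, where $M\ge\max_{\Theta\times X}|f|$ and $\mathcal F_0$ contains the offline data. For some $q\ge2$,
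$$\mathbb E[w_{t+1}|\mathcal F_t]=0,\qquad \mathbb E[|w_{t+1}|^q\,|\,\mathcal F_t]\le\sigma^q .$$

**Algorithm 2.1 (Two-stage NLS prediction).** Choose a forgetting factor $\rho\in[1/2,1]$, a tolerance $\eta\ge0$, and an $\mathcal F_0$-measurable continuous *initial loss* $G$ on $\Theta$ with $\min G=0$. At each time $t$:

1. Select an $\mathcal F_t$-measurable $\hat\theta_t\in\Theta$ that minimizes, to within $\eta$,
$$\rho^tG(\theta)+\sum_{s<t}\rho^{t-s}\big(y_{s+1}-f(\theta,x_s)\big)^2 .$$
2. Predict $y_{t+1}$ by $f(\hat\theta_t,x_t)$.

Ordinary NLS is the case $G=0$, $\rho=1$. Offline data enter by taking $G$ proportional to $L^\circ-\min L^\circ$. Define
$$e_t=f(\hat\theta_t,x_t)-m_t,\qquad R_T=\sum_{t<T}e_t^2 .$$
The average prediction error is then
$$J_T=\frac1T\sum_{t<T}\mathbb E\big(y_{t+1}-f(\hat\theta_t,x_t)\big)^2=\sigma_T^2+\frac{\mathbb ER_T}T,\qquad \sigma_T^2=\frac1T\sum_{t<T}\mathbb Ew_{t+1}^2 .$$

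## 3. Main Results

### 3.1. Structure Lemma and Generalization Lemma

The following lemmas are proved in Appendices A and B.

**Lemma 3.1 (Structure Lemma).** *Let $\Theta$ and $\mathcal Z$ be compact subsets of Euclidean spaces. Every function that is real analytic near $\Theta\times\mathcal Z$ is a tame kernel on $\Theta\times\mathcal Z$.*

The functions $F(\theta,\cdot)$ usually span an infinite-dimensional space. The degree $d$ of $\Delta$ is nevertheless finite, and it takes the place of the dimension.

**Lemma 3.2 (Generalization Lemma).** *Under Assumptions 2.1 and 2.2, there is a random variable $Y\ge0$ with $\mathbb EY\le C$ such that*
$$L^\circ(\theta)-L^\circ(\theta^\circ)\ge cS\,D(\theta)-Y\qquad\text{for all }\theta\in\Theta.\tag{3.1}$$
*Consequently, every estimate $\hat\theta$ with $L^\circ(\hat\theta)/S\le\min L^\circ/S+\varepsilon^*$ satisfies*
$$\mathbb E\max_{x\in X}|f(\hat\theta,x)-f(\theta^\circ,x)|^2\le C\,(1/S+\varepsilon^*).$$

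**Remark.** The rate $1/S$ for nonidentifiable analytic models with i.i.d. data is known from singular learning theory [19]. Analyticity was used to obtain excitation for linearly parameterized systems in [13].

**Remark.** Consider the model $\beta^\top\phi(\alpha,x)$ of [10], with $\phi$ analytic and with known source environments $\beta^1,\dots,\beta^J$ that span the space of $\beta$. Represent the environments by disjoint copies $\mathcal V_j$ of the regressor domain. Under Assumption 2.2, Lemma 3.2 gives
$$\mathbb E\max_x\|\phi(\hat\alpha,x)-\phi(\alpha^*,x)\|^2\le C(1/S+\varepsilon^*).$$
The bridging inequality of [10] then holds with $L_1=0$ and $L_0(t)=O(1/S+\varepsilon^*)$. Thus the KL term disappears for their algorithm as well.

### 3.2. Theorems on the prediction ability

**Theorem 3.3 (Logarithm law).** *Let Assumptions 2.1 and 2.3 hold, with $m_t=f(\theta^*,x_t)$ for some $\theta^*\in\Theta$, and let $\rho=1$. Then*
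$$\mathbb ER_T\le C\big(\log(2+T)+\mathbb EG(\theta^*)\big)\qquad\text{for all }T\ge1 .$$
*If $q>2$, then also*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C\quad\text{a.s.}$$

To measure how well the offline data cover the target data, define
$$K_T=\max_{\theta\in\Theta}\frac{\sum_{t<T}(f(\theta,x_t)-m_t)^2}{1+G(\theta)} .$$
We always have $K_T\le CT$, even when the source and target laws are mutually singular.

**Theorem 3.4 (Arbitrary offline loss, drift and model error).** *Let Assumptions 2.1 and 2.3 hold. For any deterministic $\theta_0,\dots,\theta_T\in\Theta$, put*
$$B_t=\rho^tG(\theta_t)+\sum_{s<t}\rho^{t-s}\big(f(\theta_t,x_s)-m_s\big)^2 .$$
*Then*
$$\mathbb ER_T\le C\,\mathbb E\Big[\log(2+K_T)+(1-\rho)T+B_T+(1-\rho)\sum_{t<T}B_t\Big].\tag{3.2}$$

In the setting of Theorem 3.3, this reads $\mathbb ER_T\le C\,\mathbb E[G(\theta^*)+\log(2+K_T)]$. Nothing is assumed about how the offline data were generated.

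**Theorem 3.5 (Two-stage rate).** *Let Assumptions 2.1–2.3 hold, with $m_t=f(\theta_t^*,x_t)$ for a deterministic path in $\Theta$ such that*
$$\|\theta_0^*-\theta^\circ\|\le b,\qquad \frac1T\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|^2\le\delta^2,\qquad 0\le\delta\le\tfrac13 .$$
*With the convention $1/0=\infty$, take*
$$\rho=1-\delta^{2/3},\qquad S_e=\min\{S,\,b^{-2},\,\delta^{-2/3}\},\qquad G=\frac{S_e}{S}\big(L^\circ-\min L^\circ\big).$$
*Then, for every target regressor process,*
$$J_T\le\sigma_T^2+C\left(\frac{\log(2+T/S+Tb^2)}{T}+\delta^{2/3}\right).\tag{3.3}$$

In feedback systems, the regressors are not known beforehand to be bounded. The next theorem covers this situation.

**Theorem 3.6 (Closed-loop logarithm law).** *Let $\Theta\subset\mathcal O$ be compact. Let $f$ be analytic on $\mathcal O\times\mathbb R^p$, with*
$$|f(\theta,x)-f(\theta',x)|\le L_f(1+\|x\|)\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta .$$
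*Let $m_t=f(\theta^*,x_t)$ with $\theta^*\in\Theta$ and adapted $x_t\in\mathbb R^p$. Let $(w_t)$ be martingale differences with $|w_t|\le W$, and let $\rho=1$. Suppose that almost surely, for some $c_0<\infty$ and $\rho_0\in(0,1)$ that may depend on the sample path,*
$$1+\|x_t\|\le c_0\Big(1+\sum_{s<t}\rho_0^{\,t-1-s}|e_s|\Big)\qquad\text{for all }t.\tag{3.4}$$
*Then $\sum_{t<T}\|x_t\|^2=O(T)$ and $R_T=O(\log T)$ almost surely.*

**Remark.** In the self-tuning regulator, $x_t$ consists of recent outputs and inputs. The current input solves $f(\hat\theta_t,x_t)=y^*_{t+1}$ for a bounded reference, so that $y_{t+1}=y^*_{t+1}+w_{t+1}-e_t$. Condition (3.4) then follows from linear growth of the control law and the minimum-phase condition, as in [9, Assumption 2]. Hence
$$\sum_{t<T}(y_{t+1}-y^*_{t+1}-w_{t+1})^2=O(\log T)\quad\text{a.s.}$$
For example, take $y_{t+1}=g(\theta^*,y_t,\dots,y_{t-p+1})+u_t+w_{t+1}$ and regress $y_{t+1}-u_t$ on the past outputs. Then (3.4) is automatic, and $g$ may be any fixed network with analytic, globally Lipschitz activations.

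### 3.3. Further discussions

**(i) The orders are optimal.** Take $f(\theta,x)=\theta\in[-1,1]$ with standard Gaussian noise and $b\le1$. The van Trees inequality bounds the minimax error at time $t$ below by $c/(t+\min\{S,b^{-2}\})$. These terms sum to order $\log(1+T/S+Tb^2)$. When $T\delta^{2/3}\ge1$, the term $\delta^{2/3}$ is the classical minimax risk for a Lipschitz trend; see [18] for both tools. Thus (3.3) cannot be improved in general once $T\ge\min\{S,b^{-2}\}$. The exponent $2/3$ was known for linear models (e.g., [12]).

**(ii) Both phases matter.** A frozen minimizer of $G$ satisfies $R_T\le K_T$. Continued fitting replaces $K_T$ by its logarithm. In the example above, let $b=\delta=0$ and $S\asymp T/\log T$. Purely offline and purely online predictors both have worst-case $\mathbb ER_T\ge c\log T$. Their combination has $\mathbb ER_T=O(\log\log T)$.

**(iii) Smoothness cannot replace analyticity.** The following is proved in Appendix C.

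**Proposition 3.7.** *There is a $C^\infty$ model with $n=1$ and $p=2$ such that, for arbitrarily large $T$, some bounded adapted regressors give $\mathbb ER_T\ge\exp(c\sqrt{\log T})$ for exact ordinary NLS. The model is correctly specified, and the noise consists of independent random signs.*

## 4. Proofs of the main theorems

Let $\mathcal Z=X\times[-M,M]$ and $F(\theta,(x,m))=f(\theta,x)-m$. Put $z_t=(x_t,m_t)$ and $F_t(\theta)=F(\theta,z_t)$. By Lemma 3.1, $F$ is tame. After rescaling the outputs and losses by a constant, we may assume $|F|\le1$, so that $h_\mu\le1$.

The function $\Delta$ is nondecreasing. For $\lambda\in(0,1]$ and any finite list of points $z_s$,
$$\Delta(\lambda\mu)\ge\lambda^d\Delta(\mu),\qquad \Delta(\mu)\le C(1+|\mu|)^d,\qquad \Delta\Big(\mu+\sum_s\delta_{z_s}\Big)\ge\Delta(\mu)\Big(1+\sum_sh_\mu(z_s)\Big).\tag{4.1}$$
The first two bounds are immediate. For the third, (T1) gives $\Delta(\mu+\delta_z)-\Delta(\mu)\ge\Delta(\mu)h_\mu(z)$, and the increments of a polynomial with nonnegative coefficients are superadditive.

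We first use (T2) to control the noise uniformly in $\theta$.

**Lemma 4.1.** *Let $\tau$ be a stopping time, let $U\ge1$ be an $\mathcal F_\tau$-measurable continuous function on $\Theta$, and put $h(z)=\max_\theta F(\theta,z)^2/U(\theta)$. Let $\pi_s\in[0,2]$ be adapted, vanish for $s<\tau$, and satisfy $\sum_s\pi_s^2h(z_s)\le8$. Then*
$$\zeta=\sup_t\max_\theta\frac{|\sum_{s<t}\pi_sw_{s+1}F_s(\theta)|}{\sqrt{U(\theta)}}\quad\text{satisfies}\quad\mathbb E[\zeta^q|\mathcal F_\tau]\le C .$$

*Proof.* By separability of $C(\Theta)$, we may replace $U$ by a countably valued $\mathcal F_\tau$-measurable function between $U$ and $2U$. It then suffices to prove $\mathbb E[\zeta^q1_A]\le CP(A)$ for events $A\in\mathcal F_\tau$ on which $U$ is a fixed function. By monotone convergence, we may also restrict to $t\le t_0$.

Put $\bar h=h+1/(4t_0)$ and $c_s=1_A\pi_s^2\bar h(z_s)$. Then $c_s$ is adapted and $\sum_{s<t_0}c_s\le9\cdot1_A$. The kernel $K(\theta,z)=F(\theta,z)/\sqrt{U(\theta)\bar h(z)}$ is continuous and bounded by $1$. The sums to be bounded are $\sum_{s<t}\sqrt{c_s}\,w_{s+1}K(\theta,z_s)$.

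Take finite nets of $\Theta$ and $\mathcal Z$, and round $z_s$ to a net point $z_s'$. By (T2), on these nets $K(\theta,z)=\langle\alpha(\theta),\beta(z)\rangle$ with $\|\alpha\|\le\Gamma$ and $\|\beta\|\le1$.

Martingales in a Hilbert space satisfy $\mathbb E\max_t\|M_t\|^q\le C_q\mathbb E(\sum_t\|M_{t+1}-M_t\|^2)^{q/2}$ when $M_0=0$, with $C_q$ depending only on $q$ [3]. Apply this to $\sum_{s<t}\sqrt{c_s}\,w_{s+1}\beta(z_s')$. The $q$th moment of the rounded maximum is at most
$$C_q\Gamma^q\,\mathbb E\Big(\sum_sc_sw_{s+1}^2\Big)^{q/2}\le C_q\Gamma^q\,9^{q/2-1}\,\mathbb E\sum_sc_s|w_{s+1}|^q\le CP(A).$$
Refine the nets and apply Fatou's lemma. ∎

### 4.1. Proofs of Theorems 3.3 and 3.4

We divide time into epochs in which $\Delta$ doubles, as is done for linear models in [1]. We also discount the design after each epoch. The discount is weak enough to keep the number of epochs logarithmic, and it produces a contraction in Step 4. These objects are used only in the analysis.

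Up to a term independent of $\theta$, the algorithm minimizes
$$L_t(\theta)=\rho^tG(\theta)+\sum_{s<t}\rho^{t-s}\big(F_s(\theta)^2-2w_{s+1}F_s(\theta)\big).$$
Write $L_t^*=\min L_t$, so that $L_0^*=0$. Set $\lambda=2^{-1/(2d)}$ and $\varepsilon=1-\lambda$.

**Step 1: epochs.** Start from $\tau_0=0$ and an $\mathcal F_0$-measurable design $\mu_0$ with $U_{\mu_0}\le2+G$, to be chosen in Step 6. Given $\tau_k$ and $\mu_k$, write $U_k=U_{\mu_k}$ and $h_k=h_{\mu_k}$. Let $\tau_{k+1}$ be the first $t>\tau_k$ such that
$$\sum_{s=\tau_k}^{t-1}h_k(z_s)\ge1\qquad\text{or}\qquad\rho^{t-\tau_k}\le\tfrac12 .$$
This is a stopping time, possibly infinite. Let $I_k=[\tau_k,\tau_{k+1})$. If $\tau_{k+1}<\infty$, set
$$r_k=\rho^{\tau_{k+1}-\tau_k},\qquad\nu_k=\sum_{s\in I_k}\delta_{z_s},\qquad\mu_{k+1}=\lambda r_k(\mu_k+\nu_k).$$
By construction, $r_k\in[1/4,1]$ and $\sum_{s\in I_k}h_k(z_s)\le2$. Also $\pi_s:=\rho^{\tau_k-s}\in[1,2]$ for $s\in I_k$.

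For finite $t\in[\tau_k,\tau_{k+1}]$,
$$\rho^{\tau_k-t}L_t=L_{\tau_k}+Q_{k,t}-2\xi_{k,t},\qquad Q_{k,t}=\sum_{s=\tau_k}^{t-1}\pi_sF_s^2,\qquad\xi_{k,t}=\sum_{s=\tau_k}^{t-1}\pi_sw_{s+1}F_s .\tag{4.2}$$
The definition of $h_k$ and Lemma 4.1 give
$$0\le Q_{k,t}\le4U_k,\qquad|\xi_{k,t}|\le\zeta_k\sqrt{U_k},\qquad\mathbb E[\zeta_k^q|\mathcal F_{\tau_k}]\le C,\tag{4.3}$$
where $\zeta_k$ is $\mathcal F_{\tau_{k+1}}$-measurable. We put $\zeta_k=0$ if $\tau_k=\infty$.

**Step 2: the number of epochs.** Define $N$ by $\tau_N\le T<\tau_{N+1}$. For $k<N$, we have $\Delta(\mu_k+\nu_k)\ge2r_k\Delta(\mu_k)$. Under the first stopping rule this follows from (4.1), and under the second it follows from $r_k\le1/2$. Hence
$$\Delta(\mu_{k+1})\ge\sqrt2\,r_k^{d+1}\Delta(\mu_k).$$
Put $\nu=\sum_{t<T}\delta_{z_t}$. Since $\mu_N\le\mu_0+\nu$ and $\prod_{k<N}r_k\ge\rho^T\ge4^{-(1-\rho)T}$,
$$N\le2\log_2\frac{\Delta(\mu_0+\nu)}{\Delta(\mu_0)}+4(d+1)(1-\rho)T.\tag{4.4}$$

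**Step 3: the error within an epoch.** Define the Lyapunov function
$$a_k=\max_\theta\big\{U_k(\theta)-L_{\tau_k}(\theta)+L^*_{\tau_k}\big\}.$$
Then $a_k\ge1$, $a_0\le2$, and
$$L_{\tau_k}\ge L^*_{\tau_k}+U_k-a_k\quad\text{on }\Theta.\tag{4.5}$$
In particular, an exact minimizer $\bar\theta$ of $L_{\tau_k}$ has $U_k(\bar\theta)\le a_k$.

Let $t\in I_k$, and let $\theta$ minimize $L_t$ to within $\eta$. Insert (4.2), (4.3) and (4.5) into $L_t(\theta)\le L_t(\bar\theta)+\eta$. This gives
$$U_k(\theta)-a_k-2\zeta_k\sqrt{U_k(\theta)}\le4a_k+2\zeta_k\sqrt{a_k}+2\eta .$$
Using $2\zeta\sqrt U\le U/2+2\zeta^2$ and $2\zeta\sqrt a\le a+\zeta^2$, we obtain
$$U_k(\theta)\le\bar a_k:=12a_k+6\zeta_k^2+4\eta.\tag{4.6}$$
Thus $e_t^2\le h_k(z_t)\bar a_k$, and
$$\sum_{t\in I_k}e_t^2\le2\bar a_k.\tag{4.7}$$

**Step 4: contraction between epochs.** Let $k<N$, and put $g_k=L^*_{\tau_{k+1}}-r_kL^*_{\tau_k}$. Let $\theta$ attain $a_{k+1}$, and write $U=U_k(\theta)$ and $Q=Q_{k,\tau_{k+1}}(\theta)$. The definition of $\mu_{k+1}$ gives
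$$U_{k+1}(\theta)\le1+r_k(\lambda U+Q),\qquad a_{k+1}\le U_{k+1}(\theta)\le3U .$$
By (4.2), (4.3) and (4.5),
$$L_{\tau_{k+1}}(\theta)\ge r_k\big(L^*_{\tau_k}+U-a_k+Q-2\zeta_k\sqrt U\big).$$
On subtraction the terms $Q$ cancel, and
$$a_{k+1}\le1+r_k\big(a_k-\varepsilon U+2\zeta_k\sqrt U\big)+g_k .$$
Now use $2\zeta_k\sqrt U\le\varepsilon U/2+2\zeta_k^2/\varepsilon$, together with $r_k\in[1/4,1]$ and $U\ge a_{k+1}/3$. We get
$$\frac{\varepsilon}{24}\,a_{k+1}\le a_k-a_{k+1}+1+\frac{2\zeta_k^2}{\varepsilon}+g_k.\tag{4.8}$$
Summing over $k<N$ yields
$$\sum_{k\le N}\bar a_k\le\frac{288}{\varepsilon}\sum_{k<N}g_k+C\sum_{k\le N}(1+\zeta_k^2).\tag{4.9}$$

**Step 5: the increments of the minimum loss.** Since $L_0^*=0$, summing geometric series gives
$$\sum_{k<N}g_k=L^*_{\tau_N}+\sum_{k<N}(1-r_k)L^*_{\tau_k}
=\rho^{T-\tau_N}L^*_{\tau_N}+(1-\rho)\sum_{k\le N}\ \sum_{t\in I_k,\,t<T}\rho^{t-\tau_k}L^*_{\tau_k}.$$
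For $t\in I_k$, apply (4.2), (4.3) and (4.6) to an exact minimizer of $L_t$. This gives
$$\rho^{t-\tau_k}L^*_{\tau_k}\le L_t^*+2\zeta_k\sqrt{\bar a_k}.$$
Also $(1-\rho)\,\#\{t\in I_k:t<T\}\le2$, because $\rho^{t-\tau_k}>1/2$ on $I_k$. Therefore
$$\sum_{k<N}g_k\le\Lambda_T+6\sum_{k\le N}\zeta_k\sqrt{\bar a_k},\qquad\Lambda_T:=L_T^*+(1-\rho)\sum_{t<T}L_t^* .$$
Insert this in (4.9), and use $(1728/\varepsilon)\zeta_k\sqrt{\bar a_k}\le\bar a_k/2+C\zeta_k^2$. With (4.7), we obtain the pathwise inequality
$$R_T\le\frac{1152}{\varepsilon}\Lambda_T+C\sum_{k\le N}(1+\zeta_k^2).\tag{4.10}$$

**Step 6: conclusion.** Choose a countably valued $\mathcal F_0$-measurable $V\in C(\Theta)$ with $(1+G)/2\le V\le1+G$. Let
$$\mathcal D=\Big\{\mu:\ |\mu|\le T,\ \int F(\theta,z)^2d\mu(z)\le V(\theta)\text{ for all }\theta\Big\}.$$
For each value of $V$, choose $\mu_0\in\mathcal D$ with $\Delta(\mu_0)\ge\frac12\sup_{\mathcal D}\Delta$. Then $U_{\mu_0}\le2+G$, as required. Moreover $(\mu_0+\nu)/(2+2K_T)\in\mathcal D$, so (4.1) gives
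$$\Delta(\mu_0+\nu)\le2(2+2K_T)^d\Delta(\mu_0).$$
By (4.4), $N+1\le C\log(2+K_T)+C(1-\rho)T$.

Since $\{k\le N\}=\{\tau_k\le T\}\in\mathcal F_{\tau_k}$, (4.3) gives $\mathbb E\sum_{k\le N}(1+\zeta_k^2)\le C\,\mathbb E(N+1)$. Also $\mathbb EL_t^*\le\mathbb EL_t(\theta_t)=\mathbb EB_t$. Taking expectations in (4.10) proves Theorem 3.4. The first part of Theorem 3.3 follows from $K_T\le CT$.

For the almost sure statement, take $\mu_0=0$ instead. The epochs then do not depend on $T$, and (4.1) and (4.4) give $N\le C\log(2+T)$. Moreover $\Lambda_T=L_T^*\le G(\theta^*)$. The martingale differences $\zeta_k^2-\mathbb E[\zeta_k^2|\mathcal F_{\tau_k}]$ have bounded moments of order $q/2>1$. The martingale strong law therefore gives
$$\sum_{k\le j}\zeta_k^2\le Cj+O(1)\quad\text{a.s.}\tag{4.11}$$
The claim follows from (4.10). ∎

### 4.2. Proof of Theorem 3.5

Put $\gamma=1-\rho=\delta^{2/3}$, and apply Theorem 3.4 with $\theta_t=\theta_t^*$. By (3.1), for every fixed $\theta$,
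$$G(\theta)\ge cS_eD(\theta)-Y,\qquad\mathbb EG(\theta)\le S_eD(\theta)+C .$$
The second bound uses $\mathbb E[L^\circ(\theta)-L^\circ(\theta^\circ)]\le SD(\theta)$ and $L^\circ(\theta^\circ)-\min L^\circ\le Y$.

The model is Lipschitz on $\Theta\times X$. For $1\le k\le t\le T$, the Cauchy–Schwarz inequality gives
$$\|\theta_t^*-\theta^*_{t-k}\|^2\le kT\delta^2,\qquad\sum_{t=k}^T\|\theta_t^*-\theta^*_{t-k}\|^2\le k^2T\delta^2.\tag{4.12}$$
Since $F_t(\theta)^2\le2D(\theta)+2D(\theta_t^*)$, we have
$$K_T\le C\big((1+Y)T/S_e+Tb^2+(T\gamma)^3\big).$$
Jensen's inequality and $1/S_e\le1/S+b^2+\gamma$ then yield
$$\mathbb E\log(2+K_T)\le C\log(2+T/S+Tb^2)+CT\gamma .$$

If $\delta=0$, then $\mathbb EB_T\le C$ and the proof is complete. Otherwise, $S_eb^2\le1$ and $S_e\le1/\gamma$ give
$$\mathbb EB_t\le C\rho^t\Big(1+\frac{\|\theta_t^*-\theta_0^*\|^2}{\gamma}\Big)+C\sum_{k=1}^t\rho^k\|\theta_t^*-\theta^*_{t-k}\|^2 .$$
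Use (4.12) with $T\rho^T\le\gamma^{-1}$, $\sum_kk\rho^k\le\gamma^{-2}$ and $\sum_kk^2\rho^k\le2\gamma^{-3}$. We find
$$\mathbb EB_T+\gamma\sum_{t<T}\mathbb EB_t\le C(1+T\delta^2/\gamma^2)=C(1+T\gamma).$$
Substitution in (3.2) proves (3.3). ∎

### 4.3. Proof of Theorem 3.6

Here $F_t(\theta)=f(\theta,x_t)-f(\theta^*,x_t)$, and constants may depend on the sample path. Put $\omega_t=1+\|x_t\|$ and $\mathcal E_T=2+\sum_{t<T}\omega_t^2$. Note that $|F_t|\le C\omega_t$.

**Step 1: the error inside a ball.** Fix an integer $R$. Call $t$ *exceptional* if $\|x_t\|>R$, and let $n_T$ count the exceptional times $t\le T$. We claim that
$$\sum_{t<T,\ \|x_t\|\le R}e_t^2=O(\log T+n_T)\quad\text{a.s.}\tag{4.13}$$

Repeat Section 4.1 with $X=\{\|x\|\le R\}$, $\rho=1$ and $\mu_0=0$, making two changes. An ordinary epoch also ends just before an exceptional time. Each exceptional time forms an epoch by itself, with $\nu_k=0$ and $\zeta_k=W$.

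Inequalities (4.7) and (4.8) are unchanged for ordinary epochs. In an exceptional epoch, $L_{\tau_{k+1}}\ge L_{\tau_k}-W^2$ and $U_{k+1}\le\min\{U_k,1+\lambda U_k\}$. At a point attaining $a_{k+1}$, (4.5) therefore gives
$$a_{k+1}\le1+a_k-\varepsilon U_k+W^2+g_k,\qquad a_{k+1}\le U_k .$$
So (4.8) holds for every epoch, and (4.9) follows, with $\sum_{k<N}g_k=L^*_{\tau_N}\le G(\theta^*)$.

At most $2n_T$ of the completed epochs are exceptional or cut short. Each of these multiplies $\Delta(\mu_k)$ by at least $2^{-1/2}$, and each of the others by at least $2^{1/2}$. Hence $N=O(\log T+n_T)$, and (4.11) proves (4.13). The claim holds simultaneously for all integers $R$.

**Step 2: the fit to past data.** Let $Q_t=\sum_{s<t}F_s^2$ and $\xi_t=\sum_{s<t}w_{s+1}F_s$. For fixed $\theta$, Hoeffding's lemma shows that $\exp\{(2\xi_t-Q_t/2)/(4W^2)\}$ is a supermartingale.

Take $2^{-j}$-nets of $\Theta$ with $O(2^{nj})$ points. By the maximal inequality and the Borel–Cantelli lemma, almost surely $2\xi_t-Q_t/2\le Cj$ for all $t$, all $j\ge1$ and all points of the $j$th net. The function $2\xi_t-Q_t/2$ is $C\mathcal E_t$-Lipschitz in $\theta$. Taking $j=\lceil\log_2\mathcal E_t\rceil$ bounds it by $C\log\mathcal E_t$ on all of $\Theta$. Since $Q_t(\hat\theta_t)-2\xi_t(\hat\theta_t)\le G(\theta^*)+\eta$, we obtain
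$$Q_t(\hat\theta_t)\le C\log\mathcal E_t.\tag{4.14}$$

**Step 3: large signals.** Put $\varepsilon_0=(1-\rho_0)/(2c_0)$ and $\rho_1=(1+\rho_0)/2$. Call $t$ *bad* if $|e_t|>\varepsilon_0\omega_t$. Let $\Sigma_T$ be the sum of $\omega_t^2$ over the bad times $t<T$.

By (3.4), the sum $s_t=\sum_{i<t}\rho_0^{t-1-i}|e_i|$ satisfies
$$s_{t+1}\le\rho_1s_t+(1-\rho_1)+|e_t|1_{\{t\text{ bad}\}} .$$
Set $s_t'=\sum_{i<t,\ i\text{ bad}}\rho_1^{t-1-i}|e_i|$. Then $s_t\le1+s_t'$, and Young's convolution inequality gives the second of the following bounds:
$$\omega_t\le c_0(2+s_t'),\qquad\sum_{t\le T}s_t'^2\le C\Sigma_T.\tag{4.15}$$
In particular, $\omega_t^2\le C(1+\Sigma_t)$.

We now use the last-visit argument of [9, Lemma 1]. Partition $\Theta$ into finitely many cells of diameter at most $\varepsilon_0/(2L_f)$. For a given cell, let $t<T$ be the last bad time with $\hat\theta_t$ in that cell. Every earlier such time $i$ has $|F_i(\hat\theta_t)|\ge\varepsilon_0\omega_i/2$. By (4.14), these earlier times contribute $O(\log\mathcal E_T)$ to $\Sigma_T$.

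There remains at most one time $t$ per cell, and it contributes at most $C(1+\Sigma_t)$. Treating these boundedly many times in increasing order gives $\Sigma_T=O(\log\mathcal E_T)$. By (4.15), $\mathcal E_T=O(T+\log\mathcal E_T)$. Thus $\mathcal E_T=O(T)$ and $\Sigma_T=O(\log T)$.

Finally, take an integer $R\ge4c_0$. At exceptional times, (4.15) gives $s_t'>2$ and $\omega_t\le2c_0s_t'$. So the sum of $\omega_t^2$ over exceptional $t\le T$ is $O(\log T)$. This bounds both $n_T$ and the errors at those times, and (4.13) completes the proof. ∎

## 5. Concluding Remarks

For analytic models, least squares predicts at the same order in $T$ as for linear models, whatever the dependence or excitation of the bounded regressors. The same argument quantifies the value of offline data, handles drift in all parameters, and applies in closed loop.

Several limitations remain. The constants come from compactness and Noetherianity. They are not explicit and may be very large. As in [9, 10], approximate global minimization is assumed, and no claim is made about its cost. Theorem 3.5 uses known bounds on $b$ and $\delta$, and Theorem 3.6 does not cover unbounded noise.

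## Appendix A. Proof of Structure Lemma 3.1

We use two standard facts about convergent real power series [15]. First, they form a Noetherian local ring, so every ideal $\mathfrak a$ equals $\bigcap_k(\mathfrak a+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal. Second, by Weierstrass preparation, a series that is not identically zero on one coordinate axis is a unit times a monic polynomial in that coordinate, with coefficients analytic in the others.

The first lemma is a form of a finiteness lemma of Denef and van den Dries [5].

**Lemma A.1.** *Let $F$ be analytic near $(\theta_0,z_0)$. There are closed balls $B,B'$ centered at $\theta_0,z_0$, a Euclidean unit sphere $\mathbb S$, and a function $H$ analytic near $B\times B'\times\mathbb S$, such that*
$$F(\theta,z)=c(z)\,H(\theta,z,s(z))\quad\text{on }B\times B'$$
*for a bounded function $c\ge0$ and a map $s:B'\to\mathbb S$. Moreover, no function $H(\cdot,z,s)$ vanishes identically on $B$.*

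*Proof.* Assume that $(\theta_0,z_0)=0$ and that the germ $F$ is nonzero, the zero case being trivial. Write $F=\sum_jc_j(z)\theta^j$ with multi-indices $j$. For some $k_0$, the $c_j$ with $|j|<k_0$ generate the ideal generated by all the $c_j$.

Let $\mathfrak a$ be generated by the products $c_j\theta^i$ with $|j|<k_0=|i|$. The tail $\sum_{|j|\ge k_0}c_j\theta^j$ lies in $\mathfrak a+\mathfrak m^k$ for every $k$, hence in $\mathfrak a$. Thus
$$F=\sum_{|j|<k_0}c_j(z)\big(\theta^j+r_j(\theta,z)\big),$$
where each $r_j$ is analytic and vanishes to order at least $k_0$ at $\theta=0$. Write the vector $(c_j(z))_{|j|<k_0}$ as $c(z)s(z)$ with $\|s(z)\|=1$, and put $H=\sum_js_j(\theta^j+r_j)$. The Taylor expansion of $H(\cdot,z,s)$ below order $k_0$ is $\sum_js_j\theta^j\ne0$. ∎

The next lemma is a nonlinear version of a barycentric spanner [2].

**Lemma A.2.** *Let $F$ satisfy (T1). For any finite family of points $z_j$ and real weights $b_j$, there is a set $\mathcal J$ of at most $d$ indices such that*
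$$\max_j|b_jF(\theta,z_j)|\le d\max_{j\in\mathcal J}|b_jF(\theta,z_j)|\qquad\text{for all }\theta .$$

*Proof.* For $t>0$, put $\mu_{\mathcal J}=t\sum_{i\in\mathcal J}b_i^2\delta_{z_i}$. Choose $\mathcal J$ to maximize $\Delta(\mu_{\mathcal J})$ subject to $|\mathcal J|\le d$. Let $j\notin\mathcal J$. Each monomial of $\Delta(\mu_{\mathcal J\cup\{j\}})$ involves at most $d$ indices, so $\Delta(\mu_{\mathcal J\cup\{j\}})\le(d+1)\Delta(\mu_{\mathcal J})$. By (T1),
$$b_j^2F(\theta,z_j)^2\le d\Big(\frac1t+\sum_{i\in\mathcal J}b_i^2F(\theta,z_i)^2\Big).$$
Let $t\to\infty$ along a sequence on which $\mathcal J$ is constant. ∎

**Lemma A.3.** *Tameness has the following closure properties.*

*(a) If $F$ is tame, so is $c(z)F(\varphi(\theta),\psi(z))$, for any maps $\varphi,\psi$ and any bounded $c$.*

*(b) If $\Theta\times\mathcal Z$ is covered by finitely many product sets on which $F$ is tame, then $F$ is tame.*

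*(c) Let $F$ be tame. Suppose that $1/C_0\le|\chi|\le C_0$ and that all matrices $(\chi(\theta_i,z_j))$ have $\gamma_2\le C_0$. Then $\chi F$ is tame.*

*(d) Let $A:\Theta\times\mathcal Z\to\mathbb R^N$ be bounded. For a nonempty $I\subset\{1,\dots,N\}$ of size $r$, put*
$$M_I\big(\theta,(z_1,\dots,z_r)\big)=\det\big(A_i(\theta,z_l)\big)_{i\in I,\ l\le r}.$$
*If all $M_I$ are tame, then so is $F((\theta,v),z)=\langle v,A(\theta,z)\rangle$, where $\|v\|\le1$.*

*Proof.* (a) Evaluate $\Delta$ at the image of $c^2\mu$ under $\psi$. Property (T2) is inherited directly.

(b) Refine the cover to a grid of blocks $\Theta^i\times\mathcal Z^j$, each contained in one of the given sets. Let $\Delta_{ij}$ be the polynomial of a block, and put $\Delta(\mu)=\prod_{i,j}\Delta_{ij}(\mu|_{\mathcal Z^j})$. If $\theta\in\Theta^i$ and $\mu'-\mu$ is supported in $\mathcal Z^j$, then
$$\frac{U_{\mu'}(\theta)}{U_\mu(\theta)}\le\frac{U_{\mu'|\mathcal Z^j}(\theta)}{U_{\mu|\mathcal Z^j}(\theta)}\le\frac{\Delta(\mu')}{\Delta(\mu)} .$$
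A general increment is added one $\mathcal Z^j$ at a time. For (T2), sum over the blocks.

(c) Multiplication by $\chi$ increases $U_{\mu'}/U_\mu-1$ by a factor of at most $C_0^4$. By Bernoulli's inequality, $\Delta^k$ satisfies (T1) for $\chi F$ whenever the integer $k$ is at least $C_0^4$. Submultiplicativity of $\gamma_2$ gives (T2) with constant $C_0^2\Gamma$.

(d) *Property (T1).* By (b), the $M_I$ together form a tame kernel on $\Theta\times\bigsqcup_I\mathcal Z^{|I|}$. Let $\tilde\Delta$ be its polynomial. For a design $\mu$, let $\tilde\mu$ equal $\mu^{\otimes|I|}/|I|!$ on the $I$th piece, and define
$$\Delta(\mu)=\tilde\Delta(\tilde\mu).$$
This has the form required in (T1). Put $P_\mu(\theta)=\mathrm{Id}+\int AA^\top d\mu$. Expansion in principal minors and the Cauchy–Binet formula give
$$\det P_\mu(\theta)=1+\sum_I\frac1{|I|!}\int M_I^2\,d\mu^{\otimes|I|}.$$
If $\mu\le\mu'$, then $\tilde\mu\le\tilde\mu'$. Hence (T1) for the minors gives
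$$\varrho:=\frac{\det P_{\mu'}(\theta)}{\det P_\mu(\theta)}\le\frac{\Delta(\mu')}{\Delta(\mu)} .$$
All eigenvalues of $P_\mu^{-1/2}P_{\mu'}P_\mu^{-1/2}$ are at least $1$, so $P_{\mu'}\preceq\varrho P_\mu$. Since $U_\mu(\theta,v)=1-\|v\|^2+v^\top P_\mu(\theta)v$, it follows that $U_{\mu'}\le\varrho\,U_\mu$.

*Property (T2).* Consider $E_{ij}=a_i\langle v_i,A^{ij}\rangle$, where $A^{ij}=b_jA(\theta_i,z_j)$ and $\max|E_{ij}|\le1$. For a tuple $\mathbf j=(j_1,\dots,j_r)$ and a set $I$ of size $r$, put
$$m_i(I,\mathbf j)=b_{j_1}\cdots b_{j_r}\,M_I\big(\theta_i,(z_{j_1},\dots,z_{j_r})\big).$$
Let $d_I,\Gamma_I$ be the constants of $M_I$. Lemma A.2 gives a set $\mathcal J_I$ of at most $d_I$ tuples such that
$$\max_{\mathbf j}|m_i(I,\mathbf j)|\le d_I\max_{\mathbf j\in\mathcal J_I}|m_i(I,\mathbf j)|\qquad\text{for every }i .$$

Fix a row $i$, and let $r$ be the dimension of the span of the vectors $A^{ij}$. If $r=0$, the row vanishes. Otherwise choose a set $I$ of size $r$ that has a nonzero minor, and choose $\mathbf j\in\mathcal J_I$ maximizing $|m_i(I,\mathbf j)|$. The vectors $A^{ij_1},\dots,A^{ij_r}$ form a basis of the span. Cramer's rule gives
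$$E_{ij}=\sum_{l=1}^rE_{ij_l}\,c^l_{ij},\qquad c^l_{ij}=\frac{m_i(I,\mathbf j\text{ with }j_l\text{ replaced by }j)}{m_i(I,\mathbf j)},\qquad|c_{ij}^l|\le d_I .$$

Group the rows by their pair $(I,\mathbf j)$. Within a group, $(c^l_{ij})$ is a matrix of values of $M_I$ multiplied by row and column weights. Its $\gamma_2$ norm is therefore at most $\Gamma_Id_I$. The factors $E_{ij_l}$ depend only on the row and are bounded by $1$. Summing over $l$ and over the groups gives $\gamma_2(E)\le\sum_I|I|\,\Gamma_Id_I^2$. ∎

*Proof of Lemma 3.1.* We use induction on the dimension $n$ of $\theta$, allowing $z$ to have any dimension. If $n=0$, take $\Delta(\mu)=U_\mu$. The matrices in (T2) then have rank at most one, so $\Gamma=1$ suffices.

Let $n\ge1$. By compactness and Lemma A.3(b), it suffices to work near one point. By Lemma A.1 and Lemma A.3(a), it then suffices to treat $H(\theta,\tilde z)$, where $\tilde z=(z,s)$ ranges over $B'\times\mathbb S$.

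Localize again at a point $(\theta^1,\tilde z^1)$. By the identity theorem, the germ of $H(\cdot,\tilde z^1)$ at $\theta^1$ is nonzero. After an affine change of the coordinates $\theta=(\theta',\theta_n)$, Weierstrass preparation gives
$$H(\theta,\tilde z)=\chi(\theta,\tilde z)\sum_{k=0}^{k_1}A_k(\theta',\tilde z)\,\theta_n^k$$
on a small closed box, with $\chi$ nonvanishing and all functions analytic near the box.

The minors of $A=(A_0,\dots,A_{k_1})$ are analytic kernels whose parameter $\theta'$ has dimension $n-1$. They are tame by the induction hypothesis. By Lemma A.3(d) and (a), with $v$ a constant multiple of $(1,\theta_n,\dots,\theta_n^{k_1})$, the polynomial factor is tame.

On a sufficiently small box, $\chi$ is an absolutely convergent sum of monomials, each a kernel of rank one. Its matrices therefore have uniformly bounded $\gamma_2$ norm. Lemma A.3(c) completes the induction. ∎

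## Appendix B. Proof of Generalization Lemma 3.2

For each $j$, choose a connected finite union $X_j\subset\mathcal V_j$ of closed balls of positive radius that contains $X\cap\mathcal V_j$. Let $\|\cdot\|_j$ be the supremum norm on $X_j$. The following compactness property is of the same type as the Bernstein inequalities for analytic families in [14].

**Lemma B.1.** *Let $g_i=f(\theta_i,\cdot)-f(\theta_i',\cdot)$ with $\theta_i,\theta_i'\in\Theta$ and $\|g_i\|_j>0$. A subsequence of $g_i/\|g_i\|_j$ converges uniformly on $X_j$ to a function that is nonzero almost everywhere.*

*Proof.* We may assume that $(\theta_i,\theta_i')$ converges. Apply Lemma A.1 with $x$ as the first variable and $(\theta,\theta')$ as the second. This covers $X_j$ by finitely many open balls $B\subset\mathcal V_j$, centered in $X_j$, on which
$$g_i=c_{i,B}\,H_B(\cdot,\theta_i,\theta_i',s_{i,B})$$
for large $i$. The identity theorem gives $c_{i,B}>0$.

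Along a subsequence, every $s_{i,B}$ converges. Then $g_i/c_{i,B}$ converges uniformly on $B$ to a nonzero analytic function, whose zero set is null. If two balls $B,B'$ overlap, evaluate at a common point where both limits are nonzero. This shows that $c_{i,B}/c_{i,B'}$ has a finite positive limit. By connectedness, the same holds for all pairs of balls.

Hence, for one fixed ball $B$, the sequence $g_i/c_{i,B}$ converges uniformly on $X_j$ to a function that is nonzero almost everywhere. Normalizing proves the lemma. ∎

*Proof of Lemma 3.2.* Let $\mathcal K_j$ be the closure in $C(X_j)$ of the normalized differences in Lemma B.1. It is compact, and each $\psi\in\mathcal K_j$ is nonzero almost everywhere. Choose $c_\psi>0$ so that $A_\psi=\{x\in X_j:|\psi(x)|<2c_\psi\}$ has measure at most $\kappa$. Cover $\mathcal K_j$ by finitely many balls with centers $\psi$ and radii $c_\psi$.

For each center, consider the indicators of $\{x_s^\circ\in\mathcal V_j\setminus A_\psi\}$, minus their conditional means given $\mathcal G_{s-\ell}$. These variables are uncorrelated at lags of at least $\ell$, so their sum has variance at most $2\ell S$. By (2.1) and Chebyshev's inequality, at least $\kappa S/2$ of the regressors lie in $\mathcal V_j\setminus A_\psi$, except with probability $8\ell/(\kappa^2S)$.

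At each such regressor, every function in the ball around $\psi$ has modulus at least $c_\psi$. Hence, on an event $\mathcal A$ with $P(\mathcal A^c)\le C/S$,
$$Q(\theta):=\sum_{s<S}\big(f(\theta,x_s^\circ)-f(\theta^\circ,x_s^\circ)\big)^2\ge2cS\,D(\theta)\qquad\text{for all }\theta .$$

Write $L^\circ(\theta)-L^\circ(\theta^\circ)=Q(\theta)-2\xi(\theta)$, where $\xi$ is the noise sum. Apply Lemma 4.1 to the source data, with $q=2$, $z_s=(x_s^\circ,f(\theta^\circ,x_s^\circ))$, $\pi_s=1_{\{s<S\}}$ and $U=1+SD$. Since $h(z_s)\le1/S$, we obtain $|\xi|\le\zeta\sqrt{1+SD}$ with $\mathbb E\zeta^2\le C$. Define
$$Y=\max_\theta\{cSD(\theta)-Q(\theta)+2\xi(\theta)\}\ge0 .$$
On $\mathcal A$, we have $Y\le\sup_{u\ge0}\{2\zeta\sqrt{1+u}-cu\}\le c+\zeta^2/c$. Everywhere, $Y\le C(S+\zeta^2)$. Thus $\mathbb EY\le C$, which proves (3.1). Evaluating (3.1) at $\hat\theta$ gives $cSD(\hat\theta)\le Y+S\varepsilon^*$, and the last assertion follows. ∎

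## Appendix C. Proof of Proposition 3.7

Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Take $\Theta=[0,1]$, $X=[0,1]^2$, $\theta^*=0$, and
$$f(\theta,x)=e^{-(\log x_2)^2}\,\psi\Big(\frac{\theta-x_1}{x_2}\Big)\quad(x_2>0),\qquad f(\theta,x)=0\quad(x_2\le0).$$
This function is $C^\infty$.

For a large integer $J$, put $s=1/(2J)$, $a=e^{-(\log s)^2}$ and $k_0=\lceil a^{-2}\rceil$. Consider the sites $((2j-1)s,\,s)$ for $j=1,\dots,J$. The true model vanishes at all of them. Each $\theta$ is nonzero at no more than one site, and any value $u\in[0,a]$ can be fitted at any one site.

Visit the sites in order. Let $V_k$ be the sum of the first $k$ outputs at the current site. Leave after $\tau$ samples, where $\tau$ is the first $k\ge2k_0$ with $V_k\le2\sqrt k$. For large $J$, we have $V_k^2\ge2k-4k_0$ whenever $k\le\tau$. Optional stopping of $V_k^2-k$ then gives $\mathbb E\tau\le4k_0$.

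Fitting the value $u$ at a site reduces the loss by $2uV_k-ku^2$. At a site already left, this reduction is at most $4$. At the current site, suppose that $k_0\le k<2k_0$ and $V_k\ge5/a$. The best value there is $u=a$, and it reduces the loss by at least $6$. The next NLS prediction therefore has error $a$.

By the central limit theorem, $P(V_k\ge5/a)\ge c$ for each such $k$. Each site thus contributes expected squared error at least $ck_0a^2\ge c$ within its first $2k_0$ samples. By Markov's inequality, each site is reached by time $8Jk_0$ with probability at least $1/2$, independently of its own noise. For $T=10Jk_0$ we obtain $\mathbb ER_T\ge cJ/2$, while $\log T=O(\log^2J)$. ∎
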